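# One Reflow Suffices: Exact Straightening of Categorical Flows on Statistical Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Spherical reflow turns a categorical flow into a one-step sampler by retraining it on its own endpoint pairs. Jia et al. proved that the best of the first $N$ rounds has straightness defect $O(1/N)$. However, this bound never reaches zero, and its regularity hypothesis fails whenever the prior is continuous and the data are one-hot. We prove that a single reflow removes the defect entirely, for every categorical distribution, once the speed of the first-round paths is matched to the prior. For binary sequences this holds for the unmodified algorithm with the Jeffreys prior. For arbitrary alphabets it holds after a data-independent change of speed along the same arcs, and also for unmodified Euclidean reflow on the simplex. A five-bit example shows that the matching cannot be dropped. Without it, we prove that the couplings still converge monotonically, and we bound the total defect by the data entropy with an optimal constant.

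## 1 Introduction

Statistical flow matching generates discrete sequences by transporting a continuous prior to one-hot vectors along Fisher–Rao geodesics [2, 3]. To accelerate sampling, Jia et al. [1] combined it with the reflow iteration of Liu et al. [4]. Their method, ReSFlow, comes with a straightening theorem: the defects of all rounds sum to at most the initial transport cost, so one of the first $N$ defects is $O(1/N)$.

However, this theorem says little about the regime in which the method is used. The benchmark models of [1] are trained with a single reflow. The theorem also assumes a velocity field that is Lipschitz up to the final time. The flow of such a field is injective, so it cannot send an atomless prior to a categorical target.

In Euclidean space with a Gaussian prior, one reflow is known to suffice for targets with bounded condition number or bounded mode separation, and it can fail beyond these classes [5, 6]. Categorical data may have exponentially many isolated modes with arbitrary weights. This raises a question: *can one reflow be exact for all categorical distributions at once?*

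We show that it can. With a suitable prior and speed, the first flow is an elimination race among symbols. Giving a winning symbol a larger initial budget does not change the race, and this prevents the recoupled paths from meeting. Our results need no regularity hypothesis on the velocity field.

1. **Exact straightening (Theorem 3.1).** The bound $O(1/N)$ becomes $0$ from the first reflow onward, for every sequence length, alphabet and target.
2. **Monotone convergence (Theorem 3.2).** For unmodified ReSFlow, with any prior and any initial coupling, the whole sequence of couplings converges.
3. **An entropy rate (Theorem 3.3).** In the configuration used in [1], the numerator of the $1/N$ bound improves from order $L$ to $\pi\sqrt{LH(q)/(K-1)}$. Here $L$ is the sequence length, $K$ the alphabet size and $H(q)$ the data entropy.

## 2 Preliminaries

**Notations.** Fix $K\ge2$ and $L\ge1$. Let $M=(\mathbb S^{K-1}_+)^L$ be a product of closed spherical orthants, with distance $d^2=\sum_\ell d_{\mathbb S}^2$, and let $P=(\Delta^{K-1})^L$. The subsets where all coordinates are positive are $M^\circ$ and $P^\circ$. The entrywise square $\sigma:M\to P$ is a bijection. A sequence $y\in[K]^L$ is encoded as $e_y=(e_{y_1},\dots,e_{y_L})$. The target $q$ is an arbitrary distribution on $[K]^L$, with entropy $H(q)$ in nats.

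Two priors will appear. The prior $p_\Delta$ makes $\sigma(X_0)$ uniform on $P$, and is the one used in the experiments of [1]. The Jeffreys prior $p_{\mathbb S}$ is the normalized Riemannian volume of $M$.

### 2.1 Statistical Flow Matching

A categorical coupling $\gamma$ is the law of a pair $(X_0,e_Y)$ with $X_0\sim p_0$ and $Y\sim q$. Its constant-speed interpolation is
$$X_t=\psi_t(X_0,e_Y),\qquad \psi_t(x,e_y)=\exp_{e_y}\big((1-t)\log_{e_y}x\big).$$
The velocity of this path is $\log_{X_t}(e_Y)/(1-t)$. For any interpolation $X$, flow matching learns the field $v^X(x,t)=\mathbb E[\dot X_t\mid X_t=x]$. Like [1], we analyze this exact field.

### 2.2 Rectified Flow

We use the weak notion of rectification of Chambolle and Hertrich [7]. A *rectified flow* of $X$ is a process $Z$ with absolutely continuous paths such that
$$\operatorname{Law}(Z_t)=\operatorname{Law}(X_t)\ \text{ for all }t,\qquad \dot Z_t=v^X(Z_t,t)\ \text{ for a.e. }t,\text{ almost surely}.$$
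This does not depend on the version of $v^X$, and it agrees with [1] when $v^X$ is Lipschitz.

All interpolations below have bounded speed, so a rectified flow exists by the superposition principle [8, Theorem 8.2.1]. That principle states that a weakly continuous curve of probability measures on $\mathbb R^n$ which solves the continuity equation for a bounded Borel field consists of the marginals of a random integral curve of that field. Our results hold for every choice of rectified flow.

In a *reflow sequence*, $Z^{k+1}$ is a rectified flow of the constant-speed interpolation $X$ of $\gamma_k$, and $\gamma_{k+1}=\operatorname{Law}(Z_0^{k+1},Z_1^{k+1})$. Let $C_k=\int d^2\,d\gamma_k$. Following [1], set
$$V(\gamma_k)=\int_0^1\mathbb E\|\dot X_t-v^X(X_t,t)\|^2dt,\qquad S(Z^{k+1})=\int_0^1\mathbb E\|\dot Z^{k+1}_t\|^2dt-C_{k+1}.$$
Both are nonnegative. We call $D_k=S(Z^{k+1})+V(\gamma_k)$ the *defect* of round $k$. The variance decomposition and equality of marginals give
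$$C_k=\int_0^1\mathbb E\|\dot X_t\|^2dt=V(\gamma_k)+\int_0^1\mathbb E\|\dot Z^{k+1}_t\|^2dt=D_k+C_{k+1}.\tag{1}$$
Summing (1) yields the main theorem of [1], stated there for one sphere: $\sum_{k<N}D_k\le C_0$, and hence $\min_{k<N}D_k\le C_0/N$. Related work is discussed in Appendix A.

## 3 Method

### 3.1 Why the Speed Must Match the Prior

The prior and speed used in [1] do not always straighten in one reflow.

**Proposition 3.1 (Crossings can survive one reflow).** Let $K=2$, $L=5$ and $p_0=p_\Delta$. There is a target $q$, supported on four sequences, such that every reflow sequence started from the independent coupling has $V(\gamma_1)>0$.

*Proof sketch.* Two sequences are common and two are rare. The rare ones receive thin layers of the prior between the cells of the common ones, and two of these layers lie in the wrong order. Appendix B.6 gives the full proof.

For binary data, changing either the prior or the speed removes this obstruction.

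### 3.2 Reclocked Geodesic Interpolation on the Hypersphere

Write a point at one position as $x=\cos\theta\,e_i+\sin\theta\,\omega$, with $\omega\perp e_i$. Moving along the great circle to distance $\theta'\le\theta$ from $e_i$ gives a point $x'$ with
$$\sigma(x')=(1-\kappa)\sigma(x)+\kappa e_i,\qquad \sin^2\theta'=(1-\kappa)\sin^2\theta.\tag{2}$$
Constant speed means $\theta_t=(1-t)\theta$. We use two other clocks on the same arcs.

- The **parallel cosine clock** sets $\sin\theta_t=\cos(\pi t/2)\sin\theta$ at every position. Its speed is at most $\pi/2$ per position. By (2), it is linear interpolation on $P$ in the time variable $\kappa=\sin^2(\pi t/2)$.
- The **sequential cosine clock** performs this motion at position $\ell$ during $[(\ell-1)/L,\ell/L]$, and holds that position fixed at other times.

Neither clock depends on $q$.

### 3.3 Spherical Reflow via an Elimination Race

**Stage 1.** Fit the velocity field on independent pairs, with a prior and clock listed in Theorem 3.1.

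**Stage 2.** Simulate this field, and refit on the resulting pairs using constant-speed geodesics at all positions simultaneously.

**Inference.** Return $\exp_{X_0}(v(X_0,0))$, where $v$ is the Stage 2 field.

Stage 1 will be described by the following system. Let $I=[L]\times[K]$ and $B_y=\{(\ell,y_\ell):\ell\le L\}$. For $A\subseteq I$, put
$$m(A)=\mathbb E[e_Y\mid B_Y\subseteq A]\in[0,1]^I,\qquad Y\sim q,$$
with $m(A)=0$ if the condition has probability zero. The *race* started at $\mu\in\mathbb R^I$ is
$$u'(s)=m\big(A(u(s))\big)-\mathbf 1,\qquad u(0)=\mu,\qquad A(u)=\{a\in I:u_a>0\}.\tag{3}$$
Each symbol spends a budget $u_a$ and is eliminated when the budget runs out. The set of *survivors* is $W(\mu)=\bigcap_{s\ge0}A(u(s))$.

### 3.4 Theoretical Guarantees

All proofs are in Appendix B.

**Theorem 3.1 (Exact Straightening after One Reflow).** Let $q$ be any distribution on $[K]^L$. Interpolate the independent coupling in one of the following ways.

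| Case | Data | Prior | First-round clock |
|---|---|---|---|
| (a) | $K=2$, any $L$ | $p_{\mathbb S}$ | constant speed (unmodified ReSFlow) |
| (b) | $K=2$ or $L=1$ | $p_\Delta$ | parallel cosine |
| (c) | any $K$ and $L$ | $p_\Delta$ | sequential cosine |

Let $\gamma_1$ be the endpoint law of a rectified flow $Z^1$ of this interpolation, and continue with constant-speed reflow. Then there is a map $T:M\to[K]^L$ such that, for every $k\ge1$,
$$\gamma_k=\operatorname{Law}(X_0,e_{T(X_0)}),\qquad S(Z^{k+1})=V(\gamma_k)=0.$$
Exponential-map Euler steps for the Stage 2 field produce an exact sample from $q$ on every time grid, including a single step.

For all $K$ and $L$, the same conclusions hold for unmodified Euclidean reflow on $P$ from the independent coupling with the uniform prior, with $S$, $V$ and Euler steps taken in the Euclidean metric.

The remaining results use constant speed in every round.

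**Theorem 3.2 (Monotone Convergence of Spherical Reflow).** Let $(\gamma_k)$ be a reflow sequence with any prior and any categorical initial coupling. There are random variables $Y,R^0,R^1,\dots$ on one probability space such that $(R^k,e_Y)\sim\gamma_k$ and, almost surely,
$$\log_{e_Y}R^0\ \ge\ \log_{e_Y}R^1\ \ge\ \cdots\ \ge\ 0\qquad\text{entrywise}.$$
Consequently $\sum_k d_{\mathbb S}(R^k_\ell,R^{k+1}_\ell)\le\frac\pi2\sqrt{K-1}$ almost surely at each position $\ell$, and $\gamma_k$ converges weakly.

In particular, reflow never increases the expectation of a nondecreasing function of the $L$ positionwise distances, even conditionally on the target sequence. The cost contraction of [1] requires convexity and averages over the target.

**Theorem 3.3 (Entropy Straightening Rate).** Let $p_0=p_\Delta$ and let $\gamma_0$ be the independent coupling. Every reflow sequence satisfies
$$\sum_{k=0}^\infty D_k\le\pi\sqrt{\frac{L\,H(q)}{K-1}},\qquad\text{and hence}\qquad\min_{k<N}D_k\le\frac\pi N\sqrt{\frac{L\,H(q)}{K-1}}.$$
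No smaller universal constant can replace $\pi$ in the first inequality.

For comparison, $C_0\ge\pi^2L/16$ here, by symmetry and because the distances to two distinct vertices sum to at least $\pi/2$. Since $H(q)\le L\log K$, the ratio of the new bound to $C_0$ is $O(\sqrt{\log K/K})$, uniformly in $q$ and $L$. The ratio also tends to zero with the entropy per position.

## 4 Conclusion

For categorical data, straightening can be completed in one reflow, whatever the correlations in the target. It is enough to match the first-round speed to the prior. Without this matching, crossings can survive the first reflow, but the iteration converges monotonically and its total defect is controlled by the data entropy.

## A Related Work

Identity (1) and the $O(1/N)$ rate are due to Liu et al. [4], and on the sphere to Jia et al. [1]. For a Gaussian prior, Bansal et al. [5] and Pham et al. [6] give conditions on the target under which one reflow is exact, and [6] constructs counterexamples. Pierret et al. [9] study the cells of the first flow for a Gaussian prior and a finite target. Chambolle and Hertrich [7] obtain straight limit points by inserting minibatch optimal transport in every round. Optimal couplings are known to be straight on manifolds [3, 10]. Theorem 3.1 restricts neither the weights nor the support of the categorical target, and it solves no transport problem.

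Stark et al. [11] observed that linear flow matching on the simplex progressively rules out vertices, and identified this as a drawback. System (3) builds on their observation. What we add is the comparison principle of Lemma B.3 and its consequences for reflow.

Kim et al. [12] obtain straight flows from the Gumbel-max coupling of an autoregressive teacher. Case (c) has the same triangular structure, and its reduction to the first differing position is the standard argument for triangular maps. The other cases update all positions in parallel. The upper bound in Theorem 3.3 uses the mutual-information argument of Russo and Zou [13].

## B Proofs

### B.1 Geometric and Probabilistic Preliminaries

**Lemma B.1 (Non-crossing cells).** Let $G_y\subseteq M^\circ$ be open sets with $p_0(\bigcup_yG_y)=1$. Suppose that for each $t\in[0,1)$ the sets $G_y^t=\psi_t(G_y,e_y)$ are pairwise disjoint. Put $T=y$ on $G_y$, and $\gamma=\operatorname{Law}(X_0,e_{T(X_0)})$.

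Then $V(\gamma)=0$, and every rectified flow of the constant-speed interpolation of $\gamma$ satisfies $Z_t=\psi_t(Z_0,e_{T(Z_0)})$ almost surely. Exponential-map Euler steps follow these paths exactly. The analogous statement holds for linear interpolation on $P$.

*Proof.* The point $X_t$ determines $T(X_0)$. So $V(\gamma)=0$, and we may take $v(x,t)=\log_x(e_y)/(1-t)$ on $G_y^t$.

In the coordinates $\log_{e_y}$, the map $\psi_t(\cdot,e_y)$ is multiplication by $1-t$. Hence $\{(x,t):x\in G_y^t\}$ is open in $M\times[0,1)$, and $v$ is smooth on it. For $x\in G_y$, the geodesic $\psi_t(x,e_y)$ is an integral curve that stays in this open set for all $t<1$. By local uniqueness it is the only integral curve starting at $x$. An exponential-map step along a constant-speed geodesic is exact. The proof on $P$ is identical. ∎

**Lemma B.2 (Positivity in normal coordinates).** Fix $i\in[K]$ and let $\Lambda=\log_{e_i}$ on $\mathbb S^{K-1}_+$. For every $x$ and every $j\in[K]$,
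$$\Lambda(x)\ge0,\qquad D\Lambda(x)[\log_xe_j]+\Lambda(x)\ge0\qquad\text{entrywise}.$$

*Proof.* By continuity we may assume that all coordinates of $x$ are positive. Let $\theta_j=\arccos x_j$ and $h(\theta)=\theta/\sin\theta$. Then
$$\Lambda(x)=h(\theta_i)(x-x_ie_i)\ge0,\qquad \log_xe_j=h(\theta_j)(e_j-x_jx).$$
For $j=i$ the motion is radial, so $D\Lambda(x)[\log_xe_i]=-\Lambda(x)$.

For $j\ne i$, put $c=h(\theta_j)x_j=\theta_j\cot\theta_j\in[0,1]$. In the direction $\log_xe_j$, the derivative of $\theta_i$ is $c\cot\theta_i$, and the derivative of $x-x_ie_i$ is $h(\theta_j)e_j-c(x-x_ie_i)$. Therefore
$$D\Lambda(x)[\log_xe_j]+\Lambda(x)=h(\theta_i)h(\theta_j)\,e_j+\Big(1-c+c\cot\theta_i\,\frac{h'(\theta_i)}{h(\theta_i)}\Big)\Lambda(x).$$
Both terms are nonnegative, because $h$ is increasing. ∎

### B.2 The Elimination Race

**Lemma B.3 (Comparison of races).** For each $\mu\in\mathbb R^I$, system (3) has exactly one locally absolutely continuous solution on $[0,\infty)$. Moreover:

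1. If $c>0$ and $b\ge0$ is supported on $W(\mu)$, then $W(c\mu+b)=W(\mu)$.
2. If $\{a:\mu'_a>\mu_a\}\subseteq W(\mu)$ and $\{a:\mu_a>\mu'_a\}\subseteq W(\mu')$, then $W(\mu)=W(\mu')$.
3. The restriction of $W$ to $P$ is locally constant at almost every point.

*Proof.* Along any solution all coordinates are nonincreasing. So $A(u)$ stays constant, and $u$ is affine with a prescribed slope, until a positive coordinate reaches zero. This determines the first switching time and the state at that time. Repeating the argument at most $KL$ times proves uniqueness and constructs a solution.

(1) Let $u$ be the race from $\mu$. The curve $cu(s/c)+b$ has the same positive coordinates as $u(s/c)$, since $b$ only raises coordinates that are always positive. It therefore solves (3) from $c\mu+b$, and it has the same survivors.

(2) By part 1, both sets equal $W(\max(\mu,\mu'))$, where the maximum is entrywise.

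(3) There are finitely many possible chains of successive sets $A(u)$. Given the chain, each switching time and the state at that time are linear functions of $\mu$. The initial points producing this chain are thus described by finitely many linear equalities and inequalities. They form a convex set, whose trace on $P$ has a null relative boundary. Away from these boundaries, $W$ is locally constant. ∎

**Lemma B.4 (The linear flow is the race).** Let $\mu_0$ be uniform on $P$ and independent of $Y\sim q$, and put $\mu_t=(1-t)\mu_0+te_Y$. For any rectified flow $\zeta$ of this process, almost surely $W(\zeta_0)=B_y$, where $y$ is given by $\zeta_1=e_y$.

*Proof.* Given $Y=y$, the point $\mu_t$ is uniform on
$$(1-t)P+te_y=\{\mu\in P:\mu_a\ge t\text{ for all }a\in B_y\}.$$
The volume of this set does not depend on $y$. By Bayes' rule, a version of the velocity field is
$$v(\mu,t)=\frac{m(\{a:\mu_a>t\})-\mu}{1-t}.$$
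Put $s=t/(1-t)$ and $u(s)=(\zeta_t-t\mathbf 1)/(1-t)$. Then $A(u(s))=\{a:\zeta_{t,a}>t\}$, and
$$\frac{du}{dt}=\frac{m(A(u))-\mathbf 1}{(1-t)^2},\qquad\frac{ds}{dt}=\frac1{(1-t)^2}.$$
So $u$ is the race from $\zeta_0$.

For each rational $t\in(1/2,1)$, almost surely $\{a:\mu_{t,a}>t\}=B_Y$. By equality of marginals, $\{a:\zeta_{t,a}>t\}$ almost surely has the form $B_y$ at all these times. These sets are nested and have $L$ elements, so they all equal $W(\zeta_0)$. Letting $t\to1$ gives $\zeta_1=e_y$. ∎

### B.3 Exact Straightening

*Proof of Theorem 3.1.* In each case we show that $\gamma_1$ has the form in Lemma B.1. That lemma gives $D_1=0$, $\gamma_2=\gamma_1$ and exactness of Euler steps. Induction then covers all $k\ge1$.

*Euclidean reflow.* Let $O_y$ be the set of points of $P^\circ$ near which $W|_P\equiv B_y$. By Lemmas B.3(3) and B.4, these open sets have full total measure, and the first flow sends almost every point of $O_y$ to $e_y$. By Lemma B.3(1),
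$$W\big((1-\kappa)\mu+\kappa e_y\big)=B_y\qquad(\mu\in O_y,\ 0\le\kappa<1).\tag{4}$$
Thus segments from different cells do not meet, and Lemma B.1 applies.

*Case (a).* For $K=2$, applying $\frac2\pi\arcsin$ entrywise maps $M$ onto $P$. This map fixes the vertices and is an isometry up to a constant factor. It sends $p_{\mathbb S}$ to the uniform law and constant-speed geodesics to linear interpolations. So this case reduces to the Euclidean one.

*Case (b).* The map $\sigma$ is smooth and injective. By (2) and the chain rule, $\sigma(Z^1)$, parametrized by $\kappa=\sin^2(\pi t/2)$, is a rectified flow of the linear interpolation. Hence $\gamma_1$ has the cells $G_y=\sigma^{-1}(O_y)$.

Suppose that $\psi_t(x,e_y)=\psi_t(x',e_{y'})$, with $t<1$, $x\in G_y$ and $x'\in G_{y'}$. Write $\mu=\sigma(x)$ and $\mu'=\sigma(x')$. By (2), there are $\kappa_\ell,\kappa'_\ell\in[0,1)$ with
$$(1-\kappa_\ell)\mu_\ell+\kappa_\ell e_{y_\ell}=(1-\kappa'_\ell)\mu'_\ell+\kappa'_\ell e_{y'_\ell}\qquad\text{for all }\ell.\tag{5}$$
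If $L=1$, then (4) gives $y=y'$.

Now let $K=2$. At a position with $y_\ell=y'_\ell$, injectivity of $\psi_t(\cdot,e_{y_\ell})$ gives $\mu_\ell=\mu'_\ell$. At a position with $y_\ell\ne y'_\ell$, equation (5) gives
$$\mu_{\ell,y_\ell}\le\mu'_{\ell,y_\ell},\qquad \mu'_{\ell,y'_\ell}\le\mu_{\ell,y'_\ell}.$$
So $\mu'$ exceeds $\mu$ only on $B_y=W(\mu)$, and $\mu$ exceeds $\mu'$ only on $B_{y'}=W(\mu')$. Lemma B.3(2) gives $y=y'$.

*Case (c).* During the $\ell$-th time interval, only position $\ell$ has nonzero velocity, both in the interpolation and in $Z^1$. In the interpolation, the earlier positions display the prefix $Y_{<\ell}$, and the later positions are independent of $(Y,X_{0,\ell})$.

Condition $Z^1$ on displaying a prefix $z$ of positive probability at the start of this interval. It displays that prefix from then on. The process $\sigma(Z^1_{t,\ell})$, parametrized by its own variable $\kappa$, therefore has the marginals and velocity field of the one-position linear interpolation with target $q(\cdot\mid z)$. Let $O^z_i$ denote the cells of that one-position problem. By Lemmas B.3(3) and B.4, $\gamma_1$ has the cells
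$$G_y=\prod_{\ell=1}^L\sigma^{-1}\big(O^{y_{<\ell}}_{y_\ell}\big)\qquad(q(y)>0),$$
with $G_y=\emptyset$ otherwise.

If $y\ne y'$, consider the first position at which they differ. There the two factors are distinct cells of the same one-position race. By case (b) with $L=1$, their geodesics do not meet. Hence $G_y^t\cap G_{y'}^t=\emptyset$. ∎

### B.4 Monotone Convergence

*Proof of Theorem 3.2.* Let $X$ be the interpolation of $\gamma_k$, write $Z=Z^{k+1}$, and define $Y$ by $Z_1=e_Y$. Put
$$U_t=\frac{\log_{e_Y}Z_t}{1-t}.$$
At position $\ell$, the velocity is $\dot Z_{t,\ell}=(1-t)^{-1}\sum_jw_j\log_{Z_{t,\ell}}e_j$, where $w=w(Z_t,t)$ is a vector of posterior probabilities. With $\Lambda=\log_{e_{Y_\ell}}$, Lemma B.2 gives
$$\dot U_{t,\ell}=\frac1{(1-t)^2}\sum_jw_j\Big(D\Lambda(Z_{t,\ell})[\log_{Z_{t,\ell}}e_j]+\Lambda(Z_{t,\ell})\Big)\ge0.\tag{6}$$

For $t\ge3/4$, each position of $X_t$ lies within $\pi/8$ of its target vertex. By equality of marginals and continuity, almost surely each position of $Z_t$ lies within $\pi/8$ of some vertex for all $t\in[3/4,1]$. These closed balls are disjoint, so that vertex does not change. Hence $Z_1$ is the nearest vertex to $Z_{3/4}$, just as $X_1$ is the nearest vertex to $X_{3/4}$. It follows that $(Z_{3/4},Z_1)$ and $(X_{3/4},X_1)$ have the same law.

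Set $R^k=\exp_{e_Y}(U_{3/4})$ and $R^{k+1}=Z_0$. Since $\log_{X_1}X_0=4\log_{X_1}X_{3/4}$, we have $(R^k,e_Y)\sim\gamma_k$. By definition $(R^{k+1},e_Y)\sim\gamma_{k+1}$. By (6),
$$\log_{e_Y}R^k=U_{3/4}\ge U_0=\log_{e_Y}R^{k+1}\ge0.$$
Chaining the conditional laws of $R^{k+1}$ given $(R^k,Y)$ puts all rounds on one probability space.

The spherical exponential map is $1$-Lipschitz, and the $\ell_1$ norms of monotone increments telescope. Therefore
$$\sum_kd_{\mathbb S}(R^k_\ell,R^{k+1}_\ell)\le\|\log_{e_{Y_\ell}}R^0_\ell\|_1\le\tfrac\pi2\sqrt{K-1}.$$
So $R^k$ converges almost surely, and $\gamma_k$ converges weakly. ∎

### B.5 The Entropy Rate

We use a standard consequence of Caffarelli's contraction theorem [14] and Gaussian concentration. If a density $f$ on an interval satisfies $-(\log f)''\ge\rho>0$, and $g$ is $\beta$-Lipschitz, then
$$\log\mathbb E_f\,e^{\lambda(g-\mathbb E_fg)}\le\frac{\lambda^2\beta^2}{2\rho}\qquad\text{for all }\lambda.$$

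*Proof of Theorem 3.3.*

*Step 1 (Upper bound).* Under $p_\Delta$, the distance $\theta$ from one position to a fixed vertex has density $f(\theta)=2(K-1)\cos\theta\,\sin^{2K-3}\theta$ on $(0,\pi/2)$. Thus
$$-(\log f)''=\sec^2\theta+(2K-3)\csc^2\theta\ge2(K-1).$$
The function $-\theta^2$ is $\pi$-Lipschitz on this interval, and the positions are independent. Hence
$$\log\int e^{\lambda(C_0-d^2)}\,d\gamma_0\le\frac{\lambda^2\pi^2L}{4(K-1)}.$$
The divergence $\mathrm{KL}(\gamma_N\|\gamma_0)$ is the mutual information between the endpoints of $\gamma_N$, so it is at most $H(q)$. For $\lambda>0$, the Donsker–Varadhan inequality gives
$$C_0-C_N\le\frac{H(q)}\lambda+\frac{\lambda\pi^2L}{4(K-1)}.$$
Optimize over $\lambda$, and use $\sum_{k<N}D_k=C_0-C_N$ from (1).

*Step 2 (Optimality of the constant).* Take $L=1$ and $q$ uniform, and write $\theta_i=\arccos x_i$. Under $p_\Delta$, the direction of $\log_{e_i}X_0$ is independent of its length. In the first round, the posterior weight of $i$ at $(x,t)$ is therefore proportional to $f(\theta_i/(1-t))/f(\theta_i)$, with $f=0$ beyond $\pi/2$. So the field commutes with coordinate permutations, and it is locally Lipschitz on
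$$\{(x,t):x\in M^\circ,\ \min_i\theta_i<(1-t)\pi/2\}.$$
Almost every trajectory stays in this set for $t\le3/4$. Indeed, $U_0\le U_t\le U_{3/4}$ by (6), while $Z_0\in M^\circ$ and $\|U_{3/4}\|<\pi/2$ almost surely.

If two coordinates of such a trajectory agreed at some time, symmetry and ODE uniqueness would make them agree at time $0$. This has probability zero. Hence the first flow sends $x$ to the vertex of its largest coordinate, and by (1),
$$D_0=\mathbb E\,\theta_1^2-\mathbb E\min_i\theta_i^2.$$
Since $\mathbb E x_1\le K^{-1/2}$, we have $\mathbb E\theta_1^2=\pi^2/4-O(K^{-1/2})$. Writing $\sigma(x)$ as a normalized vector of independent exponentials shows that $K\max_ix_i^2/\log K\to1$ in probability. The nonnegative variable $(\pi^2/4-\min_i\theta_i^2)\sqrt{K/\log K}$ thus tends to $\pi$ in probability. By Fatou's lemma,
$$D_0\ge(\pi-o(1))\sqrt{\log K/K}\qquad(K\to\infty).$$
This matches Step 1, because $H(q)=\log K$. ∎

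### B.6 Crossings after One Reflow

*Proof of Proposition 3.1.* Use the coordinate $\frac2\pi\arcsin x_{\ell,2}$ at each position. Then $M$ becomes the cube $[0,1]^5$, and geodesics become linear interpolations. The prior has density $p(x)=\prod_\ell\phi(x_\ell)$, where $\phi(r)=\frac\pi2\sin(\pi r)\mathbf 1_{[0,1]}(r)$ is Lipschitz. Take the targets
$$b_1=10001,\qquad b_2=01000,\qquad b_3=00100,\qquad b_4=00011,$$
with weights $q\propto(1,1,\varepsilon,\varepsilon^2)$ and $\varepsilon>0$ small. With $s=t/(1-t)$ and $\xi=Z_t/(1-t)$, the first flow solves
$$\xi'=\sum_iw_ib_i,\qquad w_i\propto q_i\,p(\xi-sb_i).\tag{7}$$

*Step 1 (Elimination times).* Start from $x\in(0,0.1)^4\times(0.4,0.6)$, and put $u_i=\xi_i-s$ for $i\le4$. For $s\le0.2$, we have $p(\xi-sb_i)>0$ exactly when $u_i>0$. We solve (7) as long as some $u_i$ is positive; the field is locally Lipschitz there. Let $\tau_i$ be the first zero of $u_i$. Since $u_i'=w_i-1$,
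$$\tau_i\ge x_i,\qquad\min(\tau_i,\tau_j)\le x_i+x_j<0.2\quad(i\ne j).\tag{8}$$
If $i$ outlives the other three, then $w_i=1$ from then on, so $\tau_i=\infty$ and $Z_1=b_i$. Let $\Gamma_i$ be the set of such starting points.

Each set $\{x:\tau_i<\tau_j\}$ is open. Indeed, just after $\tau_i$ we have $u_i<0<u_j$, and solutions depend continuously on $x$. In particular each $\Gamma_i$ is open. We now consider the starting points
$$x(c)=(\eta,\ \eta,\ 0.04+c,\ 0.08-c,\ 0.5-c),\qquad\eta=0.001,\quad|c|\le0.01.$$

*Step 2 (The ends of the segment).* First take $\varepsilon=0$. Put $r=\xi_1-\eta-s/2$ and $g(z)=\phi(\eta+z)\phi(\eta-z)\phi(0.5-c+z)$. Let $F$ be the distribution function of the density proportional to $g$. Then
$$r'=w_1-\tfrac12,\qquad w_1:w_2=g(r-s/2):g(r+s/2).$$
Differentiation shows that $F(r-s/2)+F(r+s/2)$ stays equal to $2F(0)$.

If $c<0$, then $g(-z)>g(z)$ on $(0,\eta)$, so $F(r-s/2)\ge2F(0)-1>0$. Hence $u_1=\eta+r-s/2$ stays positive. If $c>0$, then $F(r+s/2)\le2F(0)<1$, so $u_2=\eta-r-s/2$ stays positive.

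Positivity up to $s=0.2$ persists for small $\varepsilon$, by continuous dependence on $\varepsilon$. By (8), $x(-0.01)\in\Gamma_1$ and $x(0.01)\in\Gamma_2$.

*Step 3 (A point of $\Gamma_3$).* By connectedness, some $c^*\in(-0.01,0.01)$ has $\tau_1=\tau_2$. This common time is at most $2\eta$, by (8). Afterwards $u_3'=-w_4$. As long as $u_3\ge0.01$ and $s\le0.2$, the density $p(\xi-sb_3)$ is bounded below independently of $\varepsilon$. So $w_4\le C\varepsilon$ for an absolute constant $C$, and
$$u_3\ge0.03-2\eta-0.2\,C\varepsilon>0.01$$
for small $\varepsilon$. This bound therefore holds up to $s=0.2$, and $x(c^*)\in\Gamma_3$.

*Step 4 (A later point of $\Gamma_4$).* On the whole segment, (8) gives
$$\max(\tau_1,\tau_2)\ge\tau_3\ \Longrightarrow\ \tau_3\le0.051<0.07\le\tau_4.\tag{9}$$
Thus the relatively open set $J=\{c:\tau_3<\tau_4\}$ contains $0.01$. It does not contain $c^*$. Let $\bar c$ be the largest point of $[c^*,0.01]\setminus J$. By (9), $\max(\tau_1,\tau_2)<\tau_3$ at $\bar c$, and hence also near $\bar c$. For $c$ slightly larger than $\bar c$, we obtain $\max(\tau_1,\tau_2)<\tau_3<\tau_4$, that is, $x(c)\in\Gamma_4$.

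*Step 5 (The crossing).* With $s=c-c^*>0$, we have $x(c^*)+sb_3=x(c)+sb_4$. So the open sets $(1-t)\Gamma_3+tb_3$ and $(1-t)\Gamma_4+tb_4$ intersect for all $t$ near $s/(1+s)$. On the intersection, both targets have positive density under the interpolation of $\gamma_1$. Their velocities differ by $(b_3-b_4)/(1-t)\ne0$. Hence $V(\gamma_1)>0$. ∎

## C Limitations

The results concern categorical targets, exact velocity fields and exact simulation. The Stage 1 field in Theorem 3.1 is discontinuous, and we do not analyze how well a network can learn it. For $K\ge3$, our proof of exact spherical straightening changes the first-round clock, and makes it sequential when $L\ge2$. For constant speed with the prior $p_\Delta$, Theorem 3.3 improves the numerator of the rate but not the exponent of $N$. We also do not show that the limit in Theorem 3.2 is always straight.
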